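# Convex Optimization When Most Oracle Answers Are Byzantine

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order convex optimization tolerates arbitrary faults in a random minority of oracle answers, since a vote recovers the true answer. When faulty answers form a majority, a method can only hope to produce a list of points that contains an approximate minimizer. Known guarantees in this regime use trusted function values, persistent data sources, or noise that does not depend on the query. Without these, the natural approach is to branch over all answers, which takes $\exp(O(\varepsilon^{-2}))$ queries. We show that the true complexity is quasi-polynomial. If each answer is correct with probability $\gamma>0$ and $m=\lfloor 1/\gamma\rfloor$, then $\exp(O_\gamma(\log^{2m-1}(1/\varepsilon)))$ queries suffice for every Lipschitz convex function in every dimension. For $\gamma\le 1/4$, every method needs a list of size $\exp(\log^{m-2-o(1)}(1/\varepsilon))$, even with unlimited queries. Hence, for each fixed $\gamma\le1/4$, the optimal complexity is $\exp((\log(1/\varepsilon))^{\Theta(1/\gamma)})$.

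## 1 Introduction

Losses and gradients are often computed by machines that the learner does not control. Some of these machines may be *Byzantine* (Lamport et al., 1982): they know the objective and the method, and they send whatever does the most harm. When they are a minority, robust aggregation gives a usable gradient at every step (Blanchard et al., 2017; Alistarh et al., 2018).

An honest majority is hard to guarantee in open systems, where one attacker can register many workers. If reports carry persistent identities, the server can follow several workers separately and obtain a few candidate models. This option disappears when reports are anonymized, for example by shuffling (Bittau et al., 2017). The server then sees several conflicting answers at each point. It does not know which one is true, or which answers at different points belong together.

In statistics, *list-decodable learning* handles a corrupted majority by returning a short list of candidates (Balcan et al., 2008; Charikar et al., 2017). Diakonikolas et al. (2023) brought this approach to gradient oracles, assuming that the corruption is independent of the query point. This leaves a basic question: how hard is convex optimization when a majority of the answers is chosen adversarially? We know of no earlier dimension-free upper bound better than exhaustive branching, and of no lower bound excluding a list of size $O(1/\gamma)$. *We show that quasi-polynomial complexity is both achievable and unavoidable.*

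### 1.1 Setting

We study the problem
$$f^*=\min_{x\in X}f(x).$$

**Assumption 1.** The set $X\subset\mathbb R^d$ is known, nonempty, compact and convex, with Euclidean diameter at most $R$. The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz.

A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon LR$. Outside Appendix C, we rescale so that $L=R=1$.

The true answer at $y\in X$ consists of $f(y)$ and a fixed subgradient $g(y)$. We identify it with the affine function $\ell_y(x)=f(y)+\langle g(y),x-y\rangle$. A *piece* is an affine function $\ell$ with $\|\nabla\ell\|\le L$. Answers that are not pieces can be discarded.

**Corruption models.** We consider two models with a known parameter $\gamma\in(0,1]$. In both, an omniscient adversary falsifies values as well as subgradients.

- *Random corruption.* After each query a fresh coin is tossed. With probability $\gamma$ the answer is $\ell_y$. Otherwise the adversary chooses it.
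- *Anonymous workers.* Each query is sent to $n$ workers, of which at least $\gamma n$ return $\ell_y$. The method sees only the multiset of answers, so it is permutation invariant in the sense of Karimireddy et al. (2021).

Both models reduce to the following oracle with $m=\lfloor1/\gamma\rfloor$.

**Definition 1.1 (List oracle).** An *$m$-list oracle* answers a query $y$ with at most $m$ pieces, one of which is $\ell_y$. A piece $\ell$ is *$\rho$-tangent* to $f$ at $y$ if $\ell\le f$ on $X$ and $\ell(y)\ge f(y)-\rho$. A *$\rho$-inexact* $m$-list oracle only guarantees that some listed piece is $\rho$-tangent at $y$.

**Complexity.** Let $Q_m(\varepsilon)$ be the least $Q$ with the following property. For every $d$ and $X$, some randomized method makes at most $Q$ queries and, for every $f$ and every $m$-list oracle, queries an $\varepsilon$-solution with probability at least $1/2$. The queried points form the output list.

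### 1.2 Our Contributions

**Table 1.** Dimension-free bounds for fixed $\gamma$ as $\varepsilon\to0$. Here $m=\lfloor1/\gamma\rfloor$ and $\lambda=\ln(1/\varepsilon)$.

| Regime | Source | Quantity | Bound |
|---|---|---|---|
| $\gamma>1/2$ | voting; Nemirovski and Yudin (1983) | queries | $\widetilde\Theta(\varepsilon^{-2})$ |
| any $\gamma$ | exhaustive branching | queries and list size | $\le\exp(O(\varepsilon^{-2}))$ |
| any $\gamma$ | **Theorem 1** | queries and list size | $\le\exp(O(\lambda^{2m-1}))$ |
| $\gamma\le1/2$ | **Theorem 2(i)** | list size | $\ge1/(4\varepsilon)$ |
| $\gamma\le1/4$ | **Theorem 2(ii)** | list size | $\ge\exp(\Omega((\lambda/\ln\lambda)^{m-2}))$ |

- **A method for any corruption level.** We give a deterministic method with quasi-polynomial complexity for every fixed $m$. It uses no trusted information, its complexity does not depend on $d$, and it tolerates inexact honest answers.
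- **A quasi-polynomial lower bound.** For $m\ge4$, no polynomial list suffices, even in dimension polylogarithmic in $1/\varepsilon$. The power of $\log(1/\varepsilon)$ in the exponent must grow linearly with $m$, as it does in our upper bound.
- **The price of anonymity.** With persistent identities, running the subgradient method on $\lceil1/\gamma\rceil$ random workers separately succeeds with $O(\gamma^{-1}\varepsilon^{-2})$ queries. Hiding the identities therefore costs a superpolynomial factor, even when honest answers are exact and identical.

### 1.3 Related Work

**Corrupted first-order oracles.** Turan et al. (2020) analyze the normalized subgradient method under random corruption, for corruption probabilities below a threshold of at most $1/2$. Gösgens and Van Parys (2025) and Sangsiri and Tao (2026) allow every answer to be perturbed, but bound the size of the perturbations. Frequent gradient failures can be tolerated when reliable function values are available to test each step (Gratton et al., 2018; Xie et al., 2019; see also Zhang et al., 2026). Karimireddy et al. (2021) prove an error floor for permutation-invariant methods. Their obstruction comes from noise in the honest gradients, whereas our hard instances have no such noise.

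**List-decodable optimization.** Charikar et al. (2017) receive a fixed collection of convex losses, of which a small fraction is genuine. Each corrupted loss is thus consistent across query points. The closest work is that of Diakonikolas et al. (2023), whose gradient oracle has additive noise that may be nonzero most of the time. Their method relies on this noise having the same law at every point. Our adversary is subject to neither restriction.

**Tools.** Our method uses the perceptron argument of Novikoff (1962). The slopes in our lower bound follow a counter with few nonzero digits. Similar counters underlie the binomial trade-offs of Bentley and Saxe (1980).

## 2 Main Results

We first treat list oracles and then return to the two corruption models.

### 2.1 Search with Recursive Checks

The method proceeds by induction on $m$. Suppose that we seek a point $z$ with $f(z)\le0$, and that some reported piece is at least $A>0$ throughout a region $C$ containing $z$. This piece is false. To keep it plausible, the adversary must report a value of at least $A$ at every query in $C$, which uses up one entry of each list. Wherever $f<A$, we can delete that entry and work with lists of size $m-1$.

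Two steps turn this observation into a method. First, we *check* a piece by recursively searching the region where it exceeds $A$ by a factor $1+\Theta(1/m)$. The check either refutes the piece or lets us assume an upper bound on its value at $z$. Averaging the high pieces that pass their checks gives a direction of progress, although we do not know which of them is true.

Second, once $f(x)$ is slightly below $A$, we contract $C$ towards $x$ by a factor of two. In the contracted region, a true piece that reaches height $A$ must be steep, and a steep piece that passes its check yields a separating hyperplane. All other high pieces can be deleted.

Checks are nested to depth $O(m\log(1/\varepsilon))$ and contractions to depth $O(\log(1/\varepsilon))$. This gives the following bound.

**Theorem 1.** *Let Assumption 1 hold, $m\ge1$ and $\varepsilon\in(0,1]$. Put $\rho=\varepsilon/(8m4^m)$ and $\Lambda=\log_2(1/\rho)$. There is a deterministic method that, given any $\rho$-inexact $m$-list oracle, queries an $\varepsilon$-solution within $Q$ queries, where*
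$$\log_2Q\le m^{m-1}(4\Lambda)^{2m-1}.$$

For fixed $m$, the logarithm of the complexity drops from the $O(\varepsilon^{-2})$ of exhaustive branching to $O(\log^{2m-1}(1/\varepsilon))$. Appendix B contains the full method and the proof.

### 2.2 Lower Bounds

Call a family of functions satisfying Assumption 1 *$(m,\varepsilon)$-concealed* if one fixed $m$-list oracle is valid for all its members, and no two members share an $\varepsilon$-solution. Queries reveal nothing about which member is the objective.

**Theorem 2.** *There is an $(m,\varepsilon)$-concealed family of $K$ functions on a Euclidean ball in each of the following cases.*

*(i) $m\ge2$, $\varepsilon<1/2$ and $K=\lceil1/(2\varepsilon)\rceil$.*

*(ii) $m\ge3$, $s\ge1$ is an integer, $h=\sum_{i=0}^{m-2}\binom si$, $\varepsilon\le(16h^3)^{-(s+1)}$ and $K=2^{h-1}$. The dimension is $1600h^5$.*

*Any method that succeeds with probability at least $1/2$ on every member needs a list of size at least $K/2$, however many queries it makes. In particular, for fixed $m\ge3$ and all sufficiently small $\varepsilon$,*
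$$\log_2Q_m(\varepsilon)\ge\left(\frac{\ln(1/\varepsilon)}{5m^2\ln\ln(1/\varepsilon)}\right)^{m-2}.$$

In part (ii), the functions are indexed by the leaves of a binary tree, and each one penalizes all subtrees off its own path. With equal penalties, the number of different answers at a point could grow with the depth of the tree. We choose the slopes so that steep penalties hide earlier ones and at most $m$ answers remain visible. The proof is in Appendix C.

### 2.3 Byzantine Majorities

**Corollary 1.** *Fix $\gamma\in(0,1]$ and let $m=\lfloor1/\gamma\rfloor$. In both corruption models, $\exp(O_\gamma(\log^{2m-1}(1/\varepsilon)))$ queries suffice to query an $\varepsilon$-solution with probability at least $1/2$. If $\gamma\le1/4$, every method with this success probability needs a list of size $\exp(\log^{m-2-o(1)}(1/\varepsilon))$ as $\varepsilon\to0$. For anonymous workers, the lower bound holds for every $n$ divisible by $m$.*

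The upper bound for anonymous workers also allows mild heterogeneity. It is enough that the honest pieces be within $\rho/6$ of $\ell_y$ uniformly on $X$. Appendix D proves both statements.

## 3 Conclusion

For every fixed $\gamma\le1/4$, Lipschitz convex optimization with a $\gamma$ fraction of truthful answers has complexity $\exp((\log(1/\varepsilon))^{\Theta(1/\gamma)})$.

Several questions remain. We locate the power of the logarithm only between $m-2$ and $2m-1$. In particular, we do not determine whether polynomial complexity is possible for $\gamma\in(1/4,1/2]$. Our method uses reported function values, so the upper bound does not cover oracles that return only subgradients. Our hard instances are nonsmooth, and smooth problems may be easier. Finally, the method establishes a query bound and is far from practical.

## A Auxiliary Results

**Lemma A.1.** *Let $C$ be nonempty, compact and convex with diameter at most $1$, and let $N=\lfloor\rho^{-2}\rfloor+1$. Let $p_1\in C$ and $p_{i+1}=\Pi_C(p_i-\rho\nabla c_i)$, where $\Pi_C$ is the Euclidean projection and each $c_i$ is a piece with $c_i(p_i)\ge\rho$. Then no $z\in C$ satisfies $c_i(z)\le0$ for all $i\le N$.*

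*Proof.* For such a $z$,
$$\|p_{i+1}-z\|^2\le\|p_i-z\|^2-2\rho\,(c_i(p_i)-c_i(z))+\rho^2\le\|p_i-z\|^2-\rho^2.$$
Summing gives $0\le1-N\rho^2<0$. ∎

**Lemma A.2.** *For $h\ge2$ and $d=1600h^5$, there are $2^h$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $1/(24h^2)$ in absolute value.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2\exp(-d/(1152h^4))<2\cdot4^{-h}$. There are fewer than $4^h/2$ pairs. ∎

## B Proofs for the Upper Bound

### B.1 A Game with Cuts

The induction needs a slightly more general problem. Fix $m$ and $\rho$, and put
$$\beta=\frac1{4m},\qquad N=\lfloor\rho^{-2}\rfloor+1,\qquad\Lambda=\log_2\frac1\rho.$$

Let $X$ be any nonempty compact convex set of diameter at most $1$. In the game $\mathcal G(X,k,\varepsilon)$, a player names points $y\in X$. The opponent replies to each with either a *list* of at most $k$ pieces or a *cut*, which is a piece $c$ with $c(y)\ge\rho$.

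Consider a convex function $f:X\to\mathbb R$ and a point $z\in X$ with $f(z)\le0$. The pair $(f,z)$ *survives* a play if the following hold.

- **(S1)** Every cut satisfies $c(z)\le0$.
- **(S2)** Every list given at a point $y$ contains a piece that is $\rho$-tangent to $f$ at $y$.
- **(S3)** Every point $y$ answered by a list satisfies $f(y)>\varepsilon$.

**Lemma B.1.** *Let $1\le k\le m$ and $4m4^k\rho\le\varepsilon\le1$. Define $T_k$ by $\log_2T_k=3\Lambda(16m\Lambda^2)^{k-1}$. The player has a deterministic strategy in $\mathcal G(X,k,\varepsilon)$ that, against every opponent, stops within $T_k$ moves and leaves no surviving pair.*

We prove the lemma by induction on $k$, simultaneously for all admissible $X$ and $\varepsilon$.

**Base case.** For $k=1$, run $N\le\rho^{-3}=T_1$ steps of the iteration in Lemma A.1 on $X$, naming the points $p_i$. If the reply is a cut, use it as $c_i$. If it is a list $\{\ell\}$ with $\ell(p_i)\ge\rho$, use $c_i=\ell$. On any other list, stop.

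Suppose that $(f,z)$ survives. Then every list has the form $\{\ell\}$ with $\ell(p_i)>\varepsilon-\rho\ge\rho$ and $\ell(z)\le f(z)\le0$. So all $N$ steps occur and $c_i(z)\le0$ for every $i$. This contradicts Lemma A.1.

### B.2 The Strategy for $k\ge2$

The strategy is to run Search$(X,\varepsilon/2)$. Each call Search$(C,A)$ returns CLEAR or LOW. It has its own three helper routines, which use its values of $C$ and $A$.

**Algorithm 1: Search$(C,A)$**

If $C$ is empty, return CLEAR. Otherwise pick $p\in C$ and repeat the following $N$ times.

1. Run Ask$(p)$. If the reply is a cut $c$, go to step 4.
2. Run Descend$(p,(1-\beta)A)$. If it returns a cut $c$, go to step 4.
3. Run Check on each piece in the list at $p$ with $\ell(p)\ge(1-2\beta)A$. Let $H$ be the set of those that pass. If $H$ is empty, return CLEAR. Otherwise set
$$c=\frac1{|H|}\sum_{\ell\in H}\ell-\Big(1-\frac1m\Big)\Big(1+\frac\beta2\Big)A.$$
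4. Set $p\leftarrow\Pi_C(p-\rho\nabla c)$.

After $N$ repetitions, return CLEAR.

**Ask$(y)$.** Name $y$ to the opponent. If the reply is a list, delete its pieces with $\ell(y)>1$. If no remaining piece has $\ell(y)\ge A$, immediately end this call of Search, and all its helpers, with the result LOW.

**Check$(\ell)$.** Run Search$\big(C\cap\{\ell\ge(1+\beta/2)A\},\ (1+\beta/4)A\big)$. The piece *passes* if this nested call returns CLEAR.

**Descend$(x,t)$.** If $t\le\varepsilon$, return DONE. Otherwise start a fresh copy of the strategy for $\mathcal G(C,k-1,\varepsilon/4)$ and act as its opponent. Whenever the copy names a point $q$, put $y=(x+q)/2$, run Ask$(y)$, and proceed as follows.

- **(a)** If the reply is a cut $c$, forward $c$.
- **(b)** Otherwise run Check on each listed piece with $\ell(y)\ge A$ and $\ell(x)\le t$. If some such $\ell$ passes, answer the copy with the cut $\ell-(1+\beta/2)A$.
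- **(c)** If none passes, run Descend$(y,\,t/2+\varepsilon/4)$. If it returns a cut $c$, forward $c$. If it returns DONE, answer the copy with the list
$$\Big\{\,q'\mapsto\ell\Big(\frac{x+q'}2\Big)-\frac t2\ :\ \ell\text{ is listed at }y\text{ and }\ell(y)<A\Big\}.$$

To *forward* $c$ means the following. If $c(q)\ge\rho$, answer the copy with $c$. Otherwise abandon the copy and return $c$. When the copy stops on its own, return DONE.

**The simulated replies are legal.** Every call has $A\ge\varepsilon/2\ge32m\rho$, so
$$\rho\le\beta A/4.\tag{1}$$
In every call of Descend, the point $x\in C$ has been answered by a list. Also $t\le(1-\beta)A$, because $t/2+\varepsilon/4<t$ when $t>\varepsilon$.

In (b), we have $\ell(q)=2\ell(y)-\ell(x)\ge(1+\beta)A$. So the cut has value at least $\beta A/2\ge\rho$ at $q$.

In (c), the list has at most $k-1$ pieces. Indeed, Ask did not end the call, so some listed piece has $\ell(y)\ge A$ and is omitted.

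If a forwarded cut has $c(y)\ge\rho$ and $c(q)<\rho$, then $c(x)>\rho$. By induction on the recursion depth, every cut returned by Descend$(x,t)$ is therefore one of the opponent's cuts and satisfies $c(x)\ge\rho$.

### B.3 Number of Moves

Let $T=T_{k-1}$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. A call with $A>1$ ends at its first list, so it runs neither Check nor Descend. Hence $t\le1$ in every call of Descend.

Each recursive step of Descend halves $t-\varepsilon/2$, so $t\le\varepsilon$ after at most $J$ steps. Each copy names at most $T$ points. Excluding nested checks, one call of Search thus makes at most
$$N(1+T+\dots+T^J)\le U:=2NT^J$$
moves. Each of these moves causes at most $m$ checks.

A check multiplies $A$ by $1+1/(16m)$, and $(1+1/(16m))^{16m}>2$. So $A>1$ at nesting depth $16mJ$, and the total number of moves is at most
$$U\sum_{i=0}^{16mJ}(mU)^i\le(mU)^{16mJ+1}\le T^{(J+2)(16mJ+1)}.$$
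Here we used $m\ge2$ and $T\ge N\ge2m$. Since $\varepsilon\ge128\rho$, we have $J\le\Lambda-5$. The total is therefore at most $T^{16m\Lambda^2}=T_k$.

### B.4 No Pair Survives

Suppose that $(f,z)$ survives the whole play. A piece that is $\rho$-tangent at $y$ satisfies $\ell(y)\le\ell(z)+1\le1$, so Ask never deletes it. We prove two statements about every call Search$(C,A)$.

- **(L)** If it returns LOW, some $y\in C$ that was answered by a list has $f(y)<A+\rho$.
- **(C)** If it returns CLEAR, then $z\notin C$.

Statement (L) follows from (S2) and the definition of Ask. We prove (C) by induction, starting from the most deeply nested calls. Assume, for a contradiction, that the call returns CLEAR and $z\in C$.

**Step 1: checks.** Every piece $\ell$ checked by this call satisfies
$$\ell\text{ passes}\ \Longrightarrow\ \ell(z)<(1+\beta/2)A,\qquad\qquad\ell\le f\text{ on }X\ \Longrightarrow\ \ell\text{ passes}.\tag{2}$$
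The first implication is (C) for the nested call. For the second, suppose that the nested call returns LOW. By (L), there is a point $y$ with
$$(1+\beta/2)A\le\ell(y)\le f(y)<(1+\beta/4)A+\rho,$$
which contradicts (1).

**Step 2: if Descend$(x,t)$ returns DONE, then $f(x)>t$.** We use induction, starting from the deepest recursive calls. For $t\le\varepsilon$, the claim follows from (S3).

Let $t>\varepsilon$ and suppose that $f(x)\le t$. On $C$, define the convex function
$$\tilde f(q)=f\Big(\frac{x+q}2\Big)-\frac t2.$$
Then $\tilde f(z)\le(f(x)+f(z)-t)/2\le0$. We show that $(\tilde f,z)$ survives the completed play of the copy.

- *(S1).* Forwarded cuts come from the opponent, so they satisfy $c(z)\le0$. Cuts from (b) satisfy this by (2).
- *(S2).* Suppose that $q$ was answered by a list, and let $\ell$ be a listed piece that is $\rho$-tangent to $f$ at $y=(x+q)/2$. Then $\ell(x)\le f(x)\le t$. If $\ell(y)\ge A$, the piece would have been checked and, by (2), would have passed. The answer would then have been a cut. Hence $\ell(y)<A$. The transformed piece is thus in the list given to the copy, and it is $\rho$-tangent to $\tilde f$ at $q$.
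- *(S3).* A list is given only after Descend$(y,t/2+\varepsilon/4)$ returns DONE. By induction, $f(y)>t/2+\varepsilon/4$, that is, $\tilde f(q)>\varepsilon/4$.

This contradicts Lemma B.1 for $k-1$.

**Step 3: the main loop.** We show that every repetition produces a piece $c$ with $c(p)\ge\rho$ and $c(z)\le0$. For cuts obtained in steps 1 and 2 of Algorithm 1, this follows from Section B.2 and (S1).

Otherwise Descend returned DONE, so $f(p)>(1-\beta)A$. Let $\ell^*$ be a listed piece that is $\rho$-tangent at $p$. By (1), $\ell^*(p)\ge(1-2\beta)A$, and by (2), $\ell^*$ passes its check. Hence $\ell^*\in H$, and the call does not return early.

We have $\ell^*(z)\le0$. By (2), every other $\ell\in H$ has $\ell(z)<(1+\beta/2)A$. Since $|H|\le m$, it follows that $c(z)\le0$. Moreover,
$$c(p)\ge(1-2\beta)A-\Big(1-\frac1m\Big)\Big(1+\frac\beta2\Big)A\ge\Big(\frac1m-\frac{5\beta}2\Big)A=\frac{3\beta A}2\ge\rho.$$
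The $N$ repetitions contradict Lemma A.1. This proves (C).

Finally, consider the outermost call Search$(X,\varepsilon/2)$. It cannot return CLEAR, because $z\in X$. It cannot return LOW, because (L) would give $f(y)<\varepsilon/2+\rho\le\varepsilon$, contrary to (S3). But it terminates by Section B.3. So no pair survives, and Lemma B.1 is proved. ∎

### B.5 Proof of Theorem 1

Query any $y_0\in X$. Some listed piece $\ell$ satisfies $\ell(y_0)-1\le f^*\le\ell(y_0)+\rho$. Hence one of the numbers
$$\tau=\ell(y_0)-1+j\varepsilon/2,\qquad\ell\text{ listed at }y_0,\quad0\le j\le\lceil4/\varepsilon\rceil,$$
lies in $[f^*,f^*+\varepsilon/2]$.

For each of these numbers, play the strategy of Lemma B.1 in $\mathcal G(X,m,\varepsilon/2)$. The lemma applies because $\varepsilon/2=4m4^m\rho$. Answer each move with the oracle's list, subtracting $\tau$ from every piece.

Take $\tau\in[f^*,f^*+\varepsilon/2]$ and a minimizer $x^*$. Then $f(x^*)-\tau\le0$, and the pair $(f-\tau,x^*)$ satisfies (S1) and (S2). It does not survive, so it violates (S3). Thus some query has $f(y)\le\tau+\varepsilon/2\le f^*+\varepsilon$.

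The number of queries is at most $1+m(4/\varepsilon+2)T_m\le T_m/\rho$. Its binary logarithm is at most $4\Lambda(16m\Lambda^2)^{m-1}=m^{m-1}(4\Lambda)^{2m-1}$. ∎

## C Proofs for the Lower Bounds

Throughout this appendix, $X$ is the unit ball, so $R=2$.

Against the common oracle of a concealed family, the output of a method has the same law for all $K$ members. Each output point is an $\varepsilon$-solution for at most one member. For lists of at most $Q$ points, the $K$ success probabilities therefore sum to at most $Q$. If all of them are at least $1/2$, then $Q\ge K/2$. It remains to construct the families.

### C.1 Proof of Theorem 2(i)

Let $g_1,\dots,g_K$ be the unit vertices of a regular simplex, so that $\sum_ig_i=0$ and $\langle g_i,g_j\rangle=-1/(K-1)$ for $i\ne j$. Put $f_a(x)=\max_{i\ne a}\langle g_i,x\rangle$ and $L=1$.

At any $x$, the two largest of the linear functions $\langle g_i,\cdot\rangle$ form a list that is valid for every $a$. Also $f_a(g_a)=-1/(K-1)<-2\varepsilon$, so every $\varepsilon$-solution $x$ for $f_a$ has $f_a(x)<0$. Then $\langle g_a,x\rangle>0$, and hence $f_b(x)>0$ for all $b\ne a$. ∎

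### C.2 Proof of Theorem 2(ii)

**Construction.** Put
$$r=m-2,\qquad D=h-1,\qquad\theta=\frac1{8h^2},\qquad M=16h^3=\frac{2h}\theta.$$
Let $N_1<\dots<N_D$ be the integers in $[1,2^s)$ whose binary expansions have at most $r$ ones. Let $2^{\nu_l}$ be the largest power of two dividing $N_l$. Define slopes and thresholds by
$$S_l=M^{\nu_l},\qquad\theta_l=\theta(1+l/h)\in[\theta,2\theta].$$

Take the complete binary tree of depth $D$ with root $o$. Write $v0,v1$ for the children of a node $v$. Using Lemma A.2, assign to each node a unit vector $e_v$, with $|\langle e_v,e_w\rangle|\le\theta/3$ for $v\ne w$. Write $x_v=\langle e_v,x\rangle$. Let $u_v(x)$ be the maximum of $x_w$ over the subtree rooted at $v$, including $v$ itself.

For a node $v$ at depth $l\ge1$, let
$$B_v(x)=S_l\,(u_v(x)-\theta_l).$$
Let
$$W(x)=\max\Big\{0,\ \frac1h-\theta-x_o,\ \max_{v\text{ internal}}(x_v-x_{v0}-x_{v1})-\theta\Big\}.$$
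For a leaf $a$, let $\pi(a)$ be the set of the $h$ nodes on the path from $o$ to $a$, and define
$$f_a(x)=\max\Big\{W(x),\ \max_{v\notin\pi(a)}B_v(x)\Big\}.$$

These $2^{h-1}$ functions are convex and nonnegative. Their Lipschitz constants are at most $\max\{3,M^{s-1}\}\le L:=M^s/2$. Hence $\varepsilon LR\le1/M\le\theta$.

**Lemma C.1.** *Each $f_a$ has minimum $0$ on $X$. If $f_a(x)\le\theta$, then $f_b(x)>\theta$ for every leaf $b\ne a$.*

*Proof.* Let $x=h^{-1}\sum_{v\in\pi(a)}e_v\in X$. Then $x_w$ is within $\theta/3$ of $1/h$ for $w\in\pi(a)$, and within $\theta/3$ of $0$ otherwise. So $W(x)=0$ and $B_v(x)\le0$ for all $v\notin\pi(a)$. Thus $f_a(x)=0$.

Now let $f_a(x)\le\theta$. Then $x_o\ge1/h-2\theta$. Every $v\notin\pi(a)$ has $x_v\le3\theta$, and every internal node has $x_{v0}+x_{v1}\ge x_v-2\theta$. So $x_v$ drops by at most $5\theta$ at each step down $\pi(a)$. Since $1/h=8h\theta$,
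$$x_a\ge8h\theta-2\theta-5(h-1)\theta>3\theta.$$
For $b\ne a$ we have $a\notin\pi(b)$, and so $f_b(x)\ge B_a(x)>\theta$. ∎

**Lemma C.2.** *For every $x\in X$, there are at most $m$ pieces such that each $f_a$ has one of them as a supporting affine function at $x$.*

*Proof.* Order the functions $W$ and $B_v$ by decreasing value at $x$, breaking ties arbitrarily. Each leaf $a$ *selects* the first function in this order that appears in the definition of $f_a$. A supporting affine function of the selected function at $x$ also supports $f_a$ at $x$. So it suffices to show that at most $m$ functions are selected.

Let $P_1,\dots,P_k$ be the selected functions, in order. We may assume $k\ge3$. Since $W$ appears in every $f_a$, nothing after $W$ is selected. So for $i<k$ we have $P_i=B_{v_i}$ for some node $v_i$, and $B_{v_i}(x)\ge0$.

A leaf selecting $P_k$ has all of $v_1,\dots,v_{k-1}$ on its path. For $i\le k-2$, a leaf selecting $P_{i+1}$ has $v_i$ on its path but not $v_{i+1}$. Hence these nodes lie on one path, and their depths satisfy $l_1<\dots<l_{k-1}$.

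We claim that for every $i\le k-3$,
$$N_{l_i}<N_{l_{i+1}}<N_{l_i}+2^{\nu_{l_i}}.\tag{3}$$
Only the second inequality needs proof. The integer $N_{l_i}+2^{\nu_{l_i}}$ has no more binary ones than $N_{l_i}$, and it is divisible by $2^{\nu_{l_i}+1}$. If (3) fails, this integer equals $N_l$ for some $l$ with $l_i<l\le l_{i+1}<l_{k-1}$, and $S_l\ge MS_{l_i}$.

Let $w$ be the ancestor of $v_{k-1}$ at depth $l$. Since $B_{v_{k-1}}(x)\ge0$,
$$u_w(x)\ge u_{v_{k-1}}(x)\ge\theta_{l_{k-1}}\ge\theta_l+\theta/h.$$
Using $u_{v_i}(x)\le1$, we obtain
$$B_w(x)\ge MS_{l_i}\theta/h=2S_{l_i}>B_{v_i}(x).$$
But $w$ is a descendant of $v_i$, so every $f_a$ that contains $B_{v_i}$ also contains $B_w$. No leaf could then select $B_{v_i}$. This contradiction proves (3).

By (3), $N_{l_{i+1}}$ keeps all the binary ones of $N_{l_i}$ and has at least one more. Thus $N_{l_{k-2}}$ has at least $k-2$ ones, which gives $k\le r+2=m$. ∎

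Let the oracle return the pieces of Lemma C.2, and let the true answer for $f_a$ be the piece of the function that $a$ selects. By Lemma C.1, the family is $(m,\varepsilon)$-concealed.

For the last claim of Theorem 2, fix $m\ge3$, put $\lambda=\ln(1/\varepsilon)$, and take $s=\lfloor\lambda/(4m\ln\lambda)\rfloor-1$. For large $\lambda$, we have $s\ge r$ and $h\le(s+1)^r\le\lambda^r$. Hence $(s+1)\ln(16h^3)\le\lambda$, and the construction applies. For large $\lambda$,
$$\log_2Q_m(\varepsilon)\ge h-2\ge\binom sr-1\ge\Big(\frac sr\Big)^r-1\ge\Big(\frac{\lambda}{5m^2\ln\lambda}\Big)^{m-2}.\qquad∎$$

## D Proof of Corollary 1

**Upper bound for random corruption.** Let $Q$ be the bound of Theorem 1, and let $\Delta=\gamma-1/(m+1)>0$. Repeat each query $\lceil\ln(2Q)/(2\Delta^2)\rceil$ times. Keep the answers that make up more than a $1/(m+1)$ fraction of the repetitions. At most $m$ answers are kept. By Hoeffding's inequality for the coins, the true answer is missed with probability at most $1/(2Q)$. By a union bound, all lists are valid with probability at least $1/2$, and Theorem 1 applies.

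**Upper bound for anonymous workers.** Measure distances between pieces in the supremum norm on $X$. Suppose that at least $\gamma n$ honest answers are within $\zeta\le\rho/6$ of $\ell_y$. While some remaining answer has at least $\gamma n$ remaining answers within distance $2\zeta$, record it and remove those answers. At most $m$ answers are recorded.

Some honest answer is removed, since otherwise the procedure could continue. So some recorded answer is within $3\zeta$ of $\ell_y$. After subtracting $3\zeta$ from every recorded answer, one of them is $6\zeta$-tangent at $y$. This implements a $\rho$-inexact $m$-list oracle, and Theorem 1 applies.

**Lower bounds.** Take the family of Theorem 2(ii), and pad each common list to exactly $m$ entries by repetition. With anonymous workers, let $n/m\ge\gamma n$ workers report each entry. With random corruption, the adversary fixes one entry equal to the true answer. On a corrupted query, it returns that entry with probability $(1/m-\gamma)/(1-\gamma)$ and each other entry with probability $1/(m(1-\gamma))$. The answer is then uniform over the $m$ entries.

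In both models, the observations have the same law for all members of the family. The counting argument at the start of Appendix C gives the claimed list size. Applied to the family of Theorem 2(i), the same argument gives the bound $1/(4\varepsilon)$ in Table 1. ∎
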